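# Desynchronization of hyperbolic chaos by arbitrarily slow network adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that arbitrarily slow adaptation of the coupling weights can destroy the basin of chaotic synchrony. We consider networks with scalar coupling and a fixed nondegenerate adaptation rule. The synchronous motion lies on a hyperbolic attractor with one unstable direction, whose expansion rates vary by less than a factor of two. With frozen weights, a set of positive measure synchronizes once the effective coupling of each transverse mode exceeds the Lyapunov exponent. Between this exponent and the topological entropy we find a window of couplings where the master stability function is asymptotic to $C\epsilon^p$. Here $\epsilon$ is the adaptation rate, $C>0$ and $0<p<1$. The window contains almost every complex coupling in this range, and all but countably many real ones if some periodic orbit reverses the unstable direction. If all transverse modes lie in the window, almost every nearby solution of the nonlinear network desynchronizes by an amount that does not shrink with $\epsilon$. Above the entropy, weak adaptation rules preserve a basin of positive measure.

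---

Neuronal tissue, laser arrays and power grids are all modeled as networks of dynamical units, and a basic question about such models is whether the units synchronize [1]. Even chaotic units can do so. For the simplest coupling, the criterion goes back to Fujisaka and Yamada [2]: the coupling has to exceed the Lyapunov exponent.

The master stability function [3] extends this criterion to general networks. For hyperbolic chaos, a negative master stability function implies that a set of initial conditions of positive Lebesgue measure synchronizes [4,5]. This set need not be open, because some periodic orbits may remain transversally unstable. Under noise or parameter mismatch, such orbits cause bursts with power-law statistics, known as bubbling [5,6].

In adaptive networks the weights evolve together with the nodes [7]. Berner, Vock, Schöll and Yanchuk [8] derived the master stability equation for a large class of these networks and found desynchronization transitions for periodic motion. For chaotic nodes, other adaptive schemes have been studied with the static formalism [9] and through numerical Lyapunov exponents [10]. When adaptation is slow, one might expect stability to be decided by the frozen network and an averaged equation for the weights.

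In this Letter, we show that for a class of hyperbolic attractors rare bursts decide it instead. We determine the resulting singular behavior of the master stability function. We then prove, for networks whose transverse modes are all affected, that the basin of synchrony has measure zero.

We use the model of Ref. [8],

$$\dot{\mathbf x}_i=f(\mathbf x_i)-\sigma\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(\mathbf x_i,\mathbf x_j),\tag{1}$$

$$\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+a_{ij}h(\mathbf x_i-\mathbf x_j)\big),\tag{2}$$

with $\mathbf x_i\in\mathbb R^d$, $\sigma>0$ and $C^\infty$ functions $f,g,h$. The entries $a_{ij}\in\{0,1\}$ have constant row sum $r$. The Laplacian $L_{ij}=r\delta_{ij}-a_{ij}$ is assumed diagonalizable with a simple zero eigenvalue. Synchronous solutions $\mathbf x_i=s(t)$ satisfy

$$\dot s=F(s):=f(s)+\sigma rh(0)g(s,s),\qquad \kappa_{ij}=-a_{ij}h(0).\tag{3}$$

We assume scalar coupling, $\mathrm D_2g(s,s)=-\mathbb I$. For a Laplacian eigenvalue $\mu\ne0$, put $\gamma=\gamma_\mu=-\sigma h(0)\mu$. The master stability equation [8] is then

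$$\dot\zeta=(\mathrm DF(s)-\gamma)\zeta-\sigma g(s,s)\kappa,\qquad \dot\kappa=-\epsilon\big(\kappa+\mu\,\mathrm Dh(0)\zeta\big).\tag{4}$$

Let $\varphi_t$ be the flow of $F$. Our standing assumptions are as follows.

- **(A1)** The flow has a transitive hyperbolic attractor $\mathcal A$ with splitting $E^u\oplus E^{cs}$ and $\dim E^u=1$. Its periodic orbits do not all have the same unstable exponent.
- **(A2)** For $t\ge0$ we have $C^{-1}e^{\lambda_-t}\le\|\mathrm D\varphi_t|E^u\|\le Ce^{\lambda_+t}$, where $\lambda_+<2\lambda_-$.
- **(A3)** $\mathrm Dh(0)$ is nonzero on $E^u(s)$ for some $s\in\mathcal A$, and $g(s,s)\notin E^{cs}(s)$ for some $s\in\mathcal A$.

Let $\mathcal S$ be the set of synchronous states (3) with $s\in\mathcal A$. Let $\nu$ be the Sinai–Ruelle–Bowen measure of $\mathcal A$ and $\lambda$ its positive Lyapunov exponent. The master stability function $\Lambda$ is the largest Lyapunov exponent of (4) with respect to $\nu$.

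Let $\Pi(q)$ be the exponential growth rate of $\int\|\mathrm D\varphi_t|E^u\|^q\,d\nu$. It equals the topological pressure of $q-1$ times the expansion rate. It is therefore strictly convex, with $\Pi(0)=0$, $\Pi'(0)=\lambda$, and $\Pi(1)=h_{\rm top}>\lambda$, the topological entropy [11,12]. In the strip $\lambda<\operatorname{Re}\gamma<h_{\rm top}$, the equation

$$\Pi(p)=p\operatorname{Re}\gamma\tag{5}$$

has a unique root $p\in(0,1)$.

A periodic orbit with period $\tau_O$ and signed unstable multiplier $J_O$ has transverse multiplier $J_Oe^{-\gamma\tau_O}$. Let $G$ be the closed subgroup of $\mathbb C^*$ generated by these numbers, and $K$ its intersection with the unit circle. Along any orbit, let $e(t)=\mathrm D\varphi_te(0)$ span $E^u$, and let $e^*(t)$ be the dual covector vanishing on $E^{cs}$.

We call $\gamma$ in the strip *nonresonant* if $G\supset\mathbb R_+$ and there are orbits in $\mathcal A$ with

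$$I_h=\int_{\mathbb R}e^{-\gamma t}\,\mathrm Dh(0)e(t)\,dt\neq0,\qquad I_g=\int_{\mathbb R}e^{\gamma t}e^*(t)\,g(s(t),s(t))\,dt\ne0.\tag{6}$$

Here $e^{-\gamma t}e(t)$ on the first orbit, and $e^{\gamma t}e^*(t)$ on the second, must decay exponentially as $t\to\pm\infty$.

The *window* $\mathcal W$ consists of the nonresonant $\gamma$ for which $K\ne\{1\}$ or $p<1/2$. It contains:

- almost every $\gamma$ in the strip;
- all but countably many real $\gamma\in(\lambda,2\Pi(1/2))$;
- all but countably many real $\gamma\in(\lambda,h_{\rm top})$, if some $J_O$ is negative.

These facts and the following results are proved in the Supplemental Material.

**Theorem 1.** *Assume (A1)–(A3) and let $\gamma$ be nonresonant. As $\epsilon\downarrow0$,*

$$\Lambda=(C_\gamma+o(1))\,\epsilon^p,\qquad C_\gamma=\frac{\pi}{\sin\pi p}\int_{(-\pi,\pi]}\cos(p\vartheta)\,d\varpi(\vartheta),\tag{7}$$

*where $\varpi$ is a nonzero finite positive measure on the circle that is invariant under $K$. If $\gamma\in\mathcal W$, then $C_\gamma>0$.*

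Derrida and Hilhorst [13] predicted a power law of this type for products of random Ising transfer matrices. Genovese, Giacomin and Greenblatt [14] proved it for independent positive matrices with a smooth disorder density; see Refs. [15] for related regimes and solvable continuum models. Our matrices are generated deterministically and have signed or complex entries. A burst can therefore cancel a weight perturbation, and even the sign of $\Lambda$ requires proof.

Our main result concerns the nonlinear system.

**Theorem 2.** *Assume (A1)–(A3) and $\operatorname{Re}\gamma_\mu>\lambda$ for all $\mu\neq0$.*

*(a) Suppose $\gamma_\mu\in\mathcal W$ for all $\mu\ne0$. There are a neighborhood $U$ of $\mathcal S$ and numbers $\delta,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$ and Lebesgue-almost every initial condition of (1)–(2), each visit to $U$ is followed by a time at which*

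$$\max_{i,j}|\mathbf x_i-\mathbf x_j|>\delta .$$

*In particular, the basin of $\mathcal S$ has measure zero.*

*(b) Suppose $\gamma_\mu\in\mathcal W$ for at least one $\mu$. For all small $\epsilon>0$, the initial conditions converging exponentially to $\mathcal S$ form a set of measure zero.*

The next statement shows that adaptation causes this loss, and that the bound $h_{\rm top}$ cannot be raised.

**Proposition 3.** *Assume (A1)–(A3). If $\operatorname{Re}\gamma_\mu>\lambda$ for all $\mu\neq0$, then (1) with weights frozen at (3) synchronizes exponentially from a set of positive measure. The same holds for (1)–(2) and all small $\epsilon>0$ if every $\mu\ne0$ satisfies $\operatorname{Re}\gamma_\mu>h_{\rm top}$ and*

$$\sigma|\mu|\,|\mathrm Dh(0)|\int_0^\infty\!\!\int e^{-t\operatorname{Re}\gamma_\mu}\,|\mathrm D\varphi_t(s)g(s,s)|\,d\nu\,dt<1.\tag{8}$$

*The integral is finite, so (8) holds when $|\mathrm Dh(0)|$ is small.*

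The mechanism can be described heuristically. A weight perturbation decays in time $1/\epsilon$ and meanwhile acts as a parameter mismatch. Bursts that amplify it by $1/\epsilon$ occur at a rate of order $\epsilon^p$, and each changes it by an amount comparable to itself. For $p<1$ these bursts outpace the decay. By (5), $p=1$ corresponds to $\operatorname{Re}\gamma=h_{\rm top}$.

As an example, suspend the solenoid over $\theta\mapsto-2\theta$ with a generic, nearly constant return time, and embed it as an attractor of a vector field $F$ on $\mathbb R^d$. Conditions (A1) and (A2) hold, and one multiplier equals $-2$. Take global coupling, $h(0)=-1$, $g(\mathbf x,\mathbf x')=\mathbf x-\mathbf x'+g_0$ and $f=F+\sigma rg_0$. Then $\gamma=\sigma N$, and (A3) holds for $g_0$ and $\mathrm Dh(0)$ outside proper subspaces. The frozen network has a basin of positive measure for $\sigma N>\lambda$. For all but countably many $\sigma N\in(\lambda,h_{\rm top})$, slow adaptation destroys it, whatever the size or overall sign of $\mathrm Dh(0)$.

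In summary, under (A1)–(A3) slow adaptation destabilizes chaotic synchrony in a window between the Lyapunov exponent and the topological entropy. When all transverse modes lie in this window, the amplitude of desynchronization stays bounded below as $\epsilon\to0$. We have not determined the sign of $C_\gamma$ when $K=\{1\}$ and $p\ge1/2$. When only some modes lie in the window, we have not excluded subexponential convergence. Nonhyperbolic attractors are not covered.

---

# Supplemental Material

Below, $C$ and $\eta$ denote positive constants that may change from line to line.

## I. Size of the window

Periodic measures are dense among the invariant measures on $\mathcal A$. The measure $\nu$ has exponent $\lambda$, and the measure of maximal entropy has exponent at least $h_{\rm top}$ by Ruelle's inequality. For each closed substrip, there are thus periodic orbits $O_+$ and $O_-$ with exponents above and below all its values of $\operatorname{Re}\gamma$.

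Orbits from $O_+$ to $O_-$ are dense in $\mathcal A$ and have the decay required for $I_h$. Orbits from $O_-$ to $O_+$ do the same for $I_g$. By (A3), we can choose them so that the integrands in (6) do not vanish identically. Then $I_h$ and $I_g$ are nonzero two-sided Laplace transforms and have only countably many zeros.

If $G\not\supset\mathbb R_+$, some character $|z|^{it}(z/|z|)^k$ with $t\ne0$ is trivial on $G$. Hence

$$t\log|J_O|-(t\operatorname{Re}\gamma+k\operatorname{Im}\gamma)\tau_O\in\pi\mathbb Z\qquad(O=O_\pm).$$

The two exponents differ, so $(t,\,t\operatorname{Re}\gamma+k\operatorname{Im}\gamma)$ lies in a countable set. Thus $\gamma$ lies on one of countably many nonhorizontal lines.

Finally, $K=\{1\}$ forces $\tau_O\operatorname{Im}\gamma\in\pi\mathbb Z$, and it is impossible for real $\gamma$ if some $J_O<0$. The condition $p<1/2$ is equivalent to $\operatorname{Re}\gamma<2\Pi(1/2)$. This proves the three claims about $\mathcal W$.

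## II. Reduction of the master stability equation to a Markov chain

Let $\gamma$ be nonresonant and let $\mathcal M_t$ be the propagator of (4). Enlarge $[\lambda_-,\lambda_+]$ slightly and average the norm on $E^u$ along the flow. The instantaneous expansion rate $\lambda^u(s)$ is then continuous and lies in $(\lambda_-,\lambda_+)$, as does $\operatorname{Re}\gamma$.

At $\epsilon=0$, the bundle $Q_0=E^{cs}\times\{0\}$ is invariant and contracts at rate at least $\operatorname{Re}\gamma$. On the quotient, (4) is triangular with diagonal rates $\lambda^u-\operatorname{Re}\gamma$ and $0$. Their spread is less than $\lambda_+-\lambda_-<\lambda_-$, and rescaling $\kappa$ makes the off-diagonal entry arbitrarily small.

For all small complex $\epsilon$ there is consequently a dominated splitting $P_\epsilon\oplus Q_\epsilon$ with $\dim P_\epsilon=2$. It is Hölder in $s$ and holomorphic in $\epsilon$, and for some $\beta<\lambda_-$,

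$$\|\mathcal M_t|Q_\epsilon\|\le Ce^{-\lambda_-t},\qquad \max(1,\|\mathcal M_t\|)\,\max(1,\|(\mathcal M_t|P_\epsilon)^{-1}\|)\le Ce^{\beta t}.\tag{S1}$$

The same argument gives (S1) for a direct sum of modes in the strip. By continuity of $\lambda^u$, the two factors may also be evaluated on two orbits that stay close.

We code the flow by a Markov cross-section [11]. This gives a mixing subshift of finite type, a Hölder return time $\tau$, and a Gibbs measure $\mathbb P$ whose suspension is $\nu$. Write $\omega^n$ for the $n$th shift of a sequence $\omega$, and $x_n=(\omega_k)_{k\le n}$ for its past.

The pasts form a stationary Markov chain on a compact space. Each past has finitely many successors, with positive Hölder transition probabilities. The sequences with past $x$ form an unstable arc $I_x$ in the section. The conditional law $\mathbb P_x$ is uniformly comparable to normalized length on $I_x$.

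Let $\mathcal M^{(n)}$ be the propagator over $n$ returns. For $\omega,\omega'$ with the same past, define the holonomy, as in Ref. [16], by

$$H_{\omega\omega'}=\lim_{n\to\infty}\mathcal M^{(n)}(\omega'^{\,-n})\big(\mathcal M^{(n)}(\omega^{-n})|P_\epsilon\big)^{-1}.\tag{S2}$$

The backward orbits approach each other at rate $\lambda_-$, and the full propagator is smooth. By (S1), successive differences in (S2) therefore decay exponentially. The limit maps $P_\epsilon(\omega)$ onto $P_\epsilon(\omega')$, commutes with the dynamics, and is Hölder in the base points and holomorphic in $\epsilon$. At $\epsilon=0$ it preserves the coordinate $\kappa$.

Fix a reference future for each symbol. Choose a frame of $P_\epsilon$ at the resulting reference points, Hölder in the past and holomorphic in $\epsilon$, and transport it by (S2). At $\epsilon=0$ we take it of the form $(e,0),(e',1)$ with $e\in E^u$. In this frame the $n$th return map depends only on $x_n$:

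$$M_\epsilon(x_n)=(1+O(\epsilon))\begin{pmatrix}a_n+O(\epsilon)&b_n+O(\epsilon)\\ \epsilon c_n+O(\epsilon^2)&1\end{pmatrix}.\tag{S3}$$

Here $a_n=a(x_n)\ne0$, $b_n=b(x_n)$ and $c_n=c(x_n)$, with $a,b,c$ Hölder. The largest exponent of (S3) is $\Lambda\,\mathbb E\tau$.

The periodic products of $a$ generate the closed group $G$. Boundary orbits of the coding cause no loss: the multiplier of such an orbit is a limit of ratios of multipliers of uniquely coded orbits that circle it $n+1$ and $n$ times. By Livšic's theorem [12], we may change the phase of $e$ so that $a$ takes values in $G=\mathbb R_+\times K$.

Put $A_n=a_1\cdots a_n$, and let $\rho(q)$ be the spectral radius of $\phi\mapsto\mathbb E_x[|a_1|^q\phi(x_1)]$. By the pressure formula for suspensions [11], $\log\rho(q)$ has the sign of $\Pi(q)-q\operatorname{Re}\gamma$. The Ruelle–Perron–Frobenius theorem [12] gives

$$\mathbb E_x|A_n|^q\le C\rho(q)^n\ \text{ with }\rho(q)<1\quad(0<q<p),\qquad \mathbb E_x\big[|a_1|^p\psi(x_1)\big]=\psi(x),\tag{S4}$$

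for a positive Hölder function $\psi$.

**Lemma 1.** *(i) No bounded function $m^*$ satisfies $m^*(x)=c(x')+a(x')m^*(x')$ for all $x$ and all successors $x'$.*

*(ii) On the orbit defining $I_g$, Eq. (4) with $\epsilon=0$ has no bounded solution with $\kappa\neq0$.*

*(iii) The stationary solution $z_n^0=b_n+a_nb_{n-1}+\cdots$ of $z_n=a_nz_{n-1}+b_n$ is not essentially bounded.*

*Proof.* Let $\epsilon k(\omega)+O(\epsilon^2)$ be the $\kappa$ entry of the first frame vector. Comparing terms of order $\epsilon$ gives

$$c_1=-\mu\int_0^{\tau}e^{-\gamma t}\,\mathrm Dh(0)\,\mathrm D\varphi_te(\omega)\,dt+k(\omega)-a_1k(\omega^1).$$

Extend $A_n$ to $n\le0$ as a cocycle. On the orbit defining $I_h$, the sum $\sum_{n\in\mathbb Z}A_{n-1}c_n$ is a nonzero multiple of $I_h$. If $m^*$ existed, this sum would telescope to zero. This proves (i).

For (ii), integrate $\frac d{dt}(e^{\gamma t}e^*\zeta)=-\sigma\kappa e^{\gamma t}e^*g$ over $\mathbb R$.

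If $z^0$ were essentially bounded, then full support of $\mathbb P$ and compactness would give a bounded two-sided solution of the recursion over every $\omega$. In our frame, $(z_n,1)$ would contradict (ii). ∎

## III. Distribution of the imprint of a burst

To first order in $\epsilon$, the imprint of a node perturbation on the weights is

$$m=\sum_{n\ge1}A_{n-1}c_n .$$

Write $m=S_n+A_nm_n$, where $S_n$ is the partial sum and $m_n$ is the shifted series. Part (c) below is a Kesten–Goldie theorem [17] for the present chain.

**Lemma 2.** *There is $\alpha\in(0,p)$ such that, uniformly in $x$:*

*(a) $\mathbb E_x|m-y|^{-\alpha}\le C$ for all $y\in\mathbb C$.*

*(b) $\mathbb E_x\big[1+|1+um|^{-\alpha};\,|um|>1/2\big]\le C|u|^p$ for all $u\in\mathbb C$.*

*(c) As $t\to\infty$, $t^p\,\mathbb P_x(|m|>t,\ \arg m\in\cdot)$ converges weakly to $\psi(x)\varpi_1$, where $\varpi_1$ is a nonzero finite $K$-invariant measure.*

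*Proof of (a).* By (S4), there is $\theta<1$ with $\mathbb P_x(|A_n|>\theta^n)\le Ce^{-\eta n}$. In particular, the law of $m$ depends weakly continuously on $x$. If it were a point mass at one $x$, it would be one at all descendants of $x$, which are dense. It would then be a point mass everywhere, contradicting Lemma 1(i). By compactness, there is $\delta_0>0$ with

$$\mathbb P_x(|m-y|>\delta_0)\ge\delta_0\quad\text{for all }x,y.\tag{S5}$$

Choose $k$ so that

$$\|c\|_\infty\sum_{n\ge k}\theta^n\le\delta_0/4,\qquad \mathbb P_x(\exists n\ge k:|A_n|>\theta^n)\le\delta_0/2.$$

Set $T=k$ if $|S_k-y|\le\delta_0/2$. Otherwise, let $T$ be the first $n\ge k$ with $|A_n|>\theta^n$. Then $\mathbb P_x(T=\infty)\ge\delta_0/2$, and $|m-y|\ge\delta_0/4$ on this event. Also, $\mathbb P_x(T=n)\le Ce^{-\eta n}$ for $n>k$.

With $R=\max(1,\|1/a\|_\infty)$ and small $\alpha$, it follows that $\mathbb E_x[R^{\alpha T};T<\infty]\le1-\delta_0/4$. For $t>0$, put $Y_t=\sup_{x,y}\mathbb E_x(|m-y|+t)^{-\alpha}<\infty$. The strong Markov property gives

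$$Y_t\le(4/\delta_0)^\alpha+(1-\delta_0/4)Y_t.$$

Letting $t\to0$ proves (a).

*Proof of (b).* Call $n$ a visit to level $0$ if $|uA_n|>1/2$, and a visit to level $j\ge1$ if $2^{-j-1}<|uA_n|\le2^{-j}$. Let $T_j$ be the time of visit number $\lceil c_02^{j/2}\rceil$ to level $j$. For a small fixed $c_0$, if all $T_j$ are infinite then $|um|\le3c_0\|c\|_\infty\le1/2$.

By Doob's inequality for the martingale $|A_n|^p\psi(x_n)$, level $j$ is visited with probability at most $C(2^j|u|)^p$. By (S4), a further visit to level $j\geq1$ at least $n$ steps later has conditional probability at most $Ce^{-\eta n}$. Hence

$$\mathbb P_x(T_j<\infty)\le C(2^j|u|)^p\exp(-\eta2^{j/2}).$$

At time $T_j$ we have $|1+um|\ge2^{-j-1}|m_{T_j}-y|$, with $y$ determined by the past. By (a), the conditional expectation of $1+|1+um|^{-\alpha}$ is at most $C2^{j\alpha}$. Summing over $j$ proves (b).

*Proof of (c).* Let $\chi(y)=|y|^\xi(y/|y|)^k$ and $\mathcal T_{\xi,k}\phi(x)=\mathbb E_x[\chi(a_1)\phi(x_1)]$. For $0<\operatorname{Re}\xi<p$,

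$$\mathbb E_x\chi(m)=\big[(1-\mathcal T_{\xi,k})^{-1}R_{\xi,k}\big](x),\qquad R_{\xi,k}(x)=\mathbb E_x[\chi(c_1+a_1m_1)-\chi(a_1m_1)].$$

On $p/2<\operatorname{Re}\xi<1$ the last integrand is bounded and Hölder in $m_1$, locally uniformly in $\xi$. Truncating $m_1$ after $n$ terms causes an error $O(e^{-\eta n})$, while the truncated expectation has Hölder norm at most $C^n$ in $x$. Thus $R_{\xi,k}$ is holomorphic on this larger strip, with values in a fixed Hölder space.

By the complex Ruelle–Perron–Frobenius theorem [12, Ch. 4], $1-\mathcal T_{\xi,k}$ is invertible for $\operatorname{Re}\xi=p$ unless $\chi/|\chi|$ is trivial on all periodic products of $a$. The exception requires $\xi=p$ and $y^k=1$ on $K$. For these $k$ we have $\mathcal T_{\xi,k}=\mathcal T_{\xi,0}$. Since $\rho'(p)>0$, there is at most a simple pole, with residue proportional to $\psi(x)$.

We use the Wiener–Ikehara theorem in the following form. If $Y\ge0$ and $\mathbb EY^\xi-B/(p-\xi)$ extends continuously to $\operatorname{Re}\xi=p$, then $t^p\mathbb P(Y>t)\to B/p$. This is the usual theorem applied to the increasing function $\mathbb E[Y^{p+1};1\le Y\le t]$.

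Apply it to $Y=|m|$ with the weights $1$, $2+\cos(k\arg m)$ and $2+\sin(k\arg m)$. All Fourier coefficients in (c) converge, and their limits vanish unless $y^k=1$ on $K$. The convergence is uniform in $x$, because the boundary values are jointly continuous and enter the Tauberian proof only through the Riemann–Lebesgue lemma.

Finally, optional stopping shows that $|A_n|$ exceeds $t/\delta_0$ at some time with probability at least $\eta t^{-p}$, for $t\geq1$. Applying (S5) at the first such time gives $\mathbb P_x(|m|>t)\ge\delta_0\eta t^{-p}$. Hence $\varpi_1\ne0$. ∎

## IV. Master stability function for slow adaptation

Here we prove Theorem 1. We drop the scalar factor in (S3), which contributes $O(\epsilon)=o(\epsilon^p)$ per step. For $v=(v_1,v_2)$ put $z=v_1/v_2$ and $u=\epsilon z$, allowing the value $\infty$. Define

$$V(x,v)=\mathbb E_x\log|v_2+\epsilon v_1m|,\qquad D_\epsilon(x,z)=\mathbb E_xV(x_1,M_\epsilon(x_1)v)-V(x,v).$$

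**A bound on the drift.** Lemma 2(b) gives $\mathbb P_x(|m|>t)\le Ct^{-p}$. Since $p<1$, it also gives $\mathbb E_x[|um|;|um|\le1/2]\le C|u|^p$. Splitting at $|um|=1/2$, we obtain

$$\mathbb E_x\big|\log|1+um|\big|\le C|u|^p,\tag{S6}$$

$$\mathbb E_x\Big|\log\frac{|1+u'm|}{|1+um|}\Big|\le C|u|^{p-\alpha}|u'-u|^\alpha\qquad(|u'-u|\le|u|/2).\tag{S7}$$

For (S7), bound the integrand by $\log(1+|u'-u||m|/|1+um|)$ plus the same expression with $u$ and $u'$ exchanged. Use $\log(1+t)\le t$ when $|um|\le1/2$, and $\log(1+t)\le t^\alpha/\alpha$ otherwise. By (S6) and Lemma 2(a), the difference $V(x,v)-\log\|(\epsilon v_1,v_2)\|$ is bounded.

Substituting $m_1=(m-c_1)/a_1$ gives

$$D_\epsilon=\mathbb E_x\log\frac{|1+um+\Delta+\Delta'm|}{|1+um|},\qquad |\Delta|,|\Delta'|\le C\epsilon(1+|u|),$$

where $\Delta,\Delta'$ are determined by $x_1$ and $u$. The conditional law of $m$ given $x_1$ is at most a constant times its law under $\mathbb P_x$. We may therefore estimate each successor separately.

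For $|u|\le1$, the expression in the numerator is $(1+O(\epsilon))(1+u'm)$ with $u'=u+O(\epsilon)$. We use (S6) for bounded $z$ and (S7) otherwise. For $|u|\ge1$, we divide by $u$ and use Lemma 2(a), which gives $|D_\epsilon|\le C\epsilon^\alpha$. Altogether,

$$|D_\epsilon(x,z)|\le C\epsilon^p\langle z\rangle^{p-\alpha},\qquad\langle z\rangle:=\min(1+|z|,1/\epsilon).\tag{S8}$$

**The limit of the drift.** For $|\vartheta|\le\pi$ we have the classical integral

$$\int_0^\infty\log|1+te^{i\vartheta}|\,pt^{-p-1}dt=\frac{\pi\cos p\vartheta}{\sin\pi p}.$$

Lemma 2(c), with uniform integrability supplied by (b), therefore gives

$$\epsilon^{-p}\,\mathbb E_x\log|1+\epsilon zm|\to\Theta(x,z):=\frac{\pi\psi(x)|z|^p}{\sin\pi p}\int\cos\big(p\operatorname{Arg}(ze^{i\vartheta})\big)\,d\varpi_1(\vartheta).$$

The convergence is uniform in $x$ and, by (S6)–(S7), locally uniform in $z$. By (S4) and $K$-invariance, $\mathbb E_x\Theta(x_1,a_1z)=\Theta(x,z)$. Consequently, with the same uniformity,

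$$\epsilon^{-p}D_\epsilon(x,z)\to\Gamma(x,z):=\mathbb E_x[\Theta(x_1,a_1z+b_1)-\Theta(x_1,a_1z)].\tag{S9}$$

The function $\Gamma$ is bounded and continuous, since $\Theta$ is $p$-Hölder in $z$.

**Recovery after a burst.** Let $z_n$ and $u_n$ be the ratios after $n$ steps of (S3). Fix $p-\alpha<q<q'<p$. For fixed $k$,

$$u_k=\frac{A_ku+O_k(\epsilon(1+|u|))}{1+S_ku+O_k(\epsilon(1+|u|))}.$$

We claim that for some $k$ and all small $\epsilon$,

$$\mathbb E_x\min(|u_k|,1)^q\le\tfrac12\min(|u|,1)^q+C\epsilon^q.\tag{S10}$$

For $|u|\le1$, we have $\mathbb P_x(|S_ku|>1/2)\le C|u|^{q'}$ uniformly in $k$. The left side of (S10) is thus at most

$$C|u|^{q'}+C\rho(q)^k|u|^q+C_k\epsilon^q.$$

This proves (S10) for $|u|\le u_*$, with $u_*$ small and any large $k$.

For $|u|\ge u_*$, divide numerator and denominator by $u$. We have $A_k\to0$ and $S_k\to m$ in probability, uniformly in $x$. By Lemma 2(a), $u_k$ is uniformly small in probability when $k$ is large and then $\epsilon$ is small. This completes the proof of (S10).

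Iteration gives $\limsup_n\sup_{x,v}\mathbb E_x\langle z_n\rangle^q\le C$. At large times, $z_n$ is therefore tight and $\epsilon^{-p}D_\epsilon(x_n,z_n)$ is uniformly integrable by (S8), uniformly in $\epsilon$.

Tightness of $z_{n-j}$ shows that $z_n$ is close in probability to the first $j$ terms of $z_n^0$, when $j$ is large and then $\epsilon$ is small. The law of $x_n$ converges weakly to the stationary law, uniformly in $x$. Summing the drifts and using (S9), we obtain

$$\limsup_{n\to\infty}\sup_{x,\ \|v\|=1}\Big|\frac1n\mathbb E_x\log\|M_\epsilon(x_n)\cdots M_\epsilon(x_1)v\|-C_0\epsilon^p\Big|=o(\epsilon^p),\tag{S11}$$

where $C_0=\mathbb E\Gamma(x_0,z^0_0)$. Averaging over $x$ and over the unit sphere gives $\Lambda\,\mathbb E\tau=(C_0+o(1))\epsilon^p$.

**The constant.** Let $\tilde z_n=a_n\tilde z_{n-1}+b_n$ with $\tilde z_0=0$, over the stationary chain. Telescoping gives $C_0=\lim n^{-1}\mathbb E\Theta(x_n,\tilde z_n)$. The same calculation with $\psi(x)|z|^p$ in place of $\Theta$ shows that the measures

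$$n^{-1}\mathbb E[\psi(x_n)|\tilde z_n|^p;\ \arg\tilde z_n\in\cdot]$$

have bounded mass. If $\varpi_2$ is a weak limit point, then (7) holds with $\varpi=(\varpi_1*\varpi_2)/\mathbb E\tau$.

To show $\varpi_2\ne0$, tilt the transition probabilities by $|a_1|^p\psi(x_1)/\psi(x)$. Under the tilted law, the mean of $|A_n|^{-p/2}$ is at most $C\rho(p/2)^n$. Thus, for some $K_1$ and all $x$, the event $\sum_{n\ge0}|A_n|^{-1}\le K_1$ has tilted probability at least $1/2$.

Fix $R$ with $\mathbb P(|z^0_0|<R)>0$, and set $R'=K_1(\|b\|_\infty+R)$. On that event, the affine recursion started at $|z|>R'$ satisfies

$$|z_n|=|A_n|\Big|z+\sum_{l\le n}b_l/A_l\Big|>|A_n|K_1R\ge R.$$

Undoing the tilt gives $\mathbb E_x[\psi(x_n)|z_n|^p;\ |z_l|>R\text{ for all }l\le n]\ge\eta$, uniformly in $x$, $n$ and such $z$.

By Lemma 1(iii) and ergodicity, $\mathbb P(|z_0^0|<R,\ |z_j^0|>R')>0$ for some $j\geq1$. The corresponding probability for $(\tilde z_k,\tilde z_{k+j})$ is bounded below for large $k$. For these $k\le n-j$, each event

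$$\{|\tilde z_k|<R,\ \ |\tilde z_l|>R\text{ for }k+j\le l\le n\}$$

contributes at least a fixed positive amount to $\mathbb E[\psi(x_n)|\tilde z_n|^p]$. At most $j$ of these events occur together. The expectation therefore grows linearly, and $\varpi_2\ne0$.

It remains to check the sign. If $K$ has order $n$, the sum of $\cos p\vartheta$ over a coset, represented in $(-\pi,\pi]$, equals

$$\cos(p\bar\vartheta)\,\frac{\sin\pi p}{\sin(\pi p/n)},\qquad|\bar\vartheta|\le\pi/n,$$

where $\bar\vartheta$ is the mean of the representatives. This is positive if $n\ge2$ or $p<1/2$. If $K$ is the whole circle, the average of $\cos p\vartheta$ is $\sin(\pi p)/(\pi p)>0$. Theorem 1 follows. ∎

## V. Exponentially synchronizing solutions

Let $\ell$ be the left null vector of $L$ with $\sum_i\ell_i=1$. Put

$$s=\sum_i\ell_i\mathbf x_i,\qquad k_i=\sum_ja_{ij}(\kappa_{ij}+h(0)).$$

Let $w$ collect the differences $\mathbf x_i-s$ and $k_i-\sum_j\ell_jk_j$, and let $y$ be complementary linear coordinates for the weight deviations. The subspace $w=0$ is invariant, since equal node states with equal row sums remain equal. Hence (1)–(2) takes the form

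$$\dot s=F(s)+O(|w|+|y|),\qquad\dot w=\mathcal L_\epsilon(s,w,y)\,w,\qquad\dot y=-\epsilon y+O(\epsilon|w|).\tag{S12}$$

The matrix $\mathcal L_\epsilon$ is smooth. After complexification, $\mathcal L_\epsilon(s,0,0)$ is the direct sum of the systems (4) with $\mu\ne0$.

Suppose all $\operatorname{Re}\gamma_\mu>\lambda$. By (A2), the linearization along $\mathcal S$ modulo $E^u$ grows at a rate less than $\lambda_-$. For a large $t_0$, the time-$t_0$ map $\Psi$ thus preserves and expands a narrow cone field around $E^u$, on a neighborhood $U_1$ of $\mathcal S$ and for all small $\epsilon$.

A *u-curve* is a curve in $U_1$ tangent to these cones, whose unit tangent has a suitable fixed Lipschitz bound. While they stay in $U_1$, iterates of u-curves are u-curves and have uniformly bounded distortion [18].

*Proof of Theorem 2(b).* We use Burguet's theorem [19]. For a $C^\infty$ map $\Phi$ of a compact manifold and Lebesgue-almost every point $X$, some limit of the empirical measures of $X$ has entropy at least

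$$\max_k\limsup_{n\to\infty} n^{-1}\log\|\wedge^k\mathrm D\Phi^n(X)\|.$$

It applies to our time-one map after cutting off the vector field far from $\mathcal S$.

Let $X$ converge exponentially to $\mathcal S$. Its $s$ component is a pseudo-orbit with exponentially decaying errors. By shadowing [20], $X$ is exponentially asymptotic to the orbit of some $s_\infty\in\mathcal A$.

Let $Y\subset\mathcal A$ consist of the points whose weak stable manifold contains no $\nu$-typical, Lyapunov-regular point of the full linearization. This set is $\nu$-null and saturated by weak stable manifolds. It therefore has length zero in every unstable arc.

We claim that on any u-curve, the exponentially converging points with $s_\infty\in Y$ have length zero. After iterating and splitting into countably many sets, we may assume that the distance to $\varphi_ts_\infty$ is at most $\delta_1e^{-\eta t}$, with fixed small $\delta_1$ and $\eta$. We may also assume that all $s_\infty$ lie in one small product box with reference unstable arc $I$.

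Cover $Y\cap I$ by intervals $I_k$ of arbitrarily small total length. Points whose $s_\infty$ projects into $I_k$ stay $O(\delta_1)$-close until $I_k$ has expanded to length $\delta_1$. They therefore lie in a subarc whose image at that time has length $O(\delta_1)$. Expansion along this subarc is comparable to expansion along $I_k$, by bounded distortion and the exponential convergence of positions and tangents. The subarc thus has length at most $C|I_k|$, proving the claim.

By Fubini's theorem, almost every exponentially converging $X$ is exponentially asymptotic to a typical regular orbit. Exponentially decaying perturbations preserve the exponents of a Lyapunov-regular system [21]. The second exterior power of the derivative along $X$ therefore grows at rate at least $\lambda+\Lambda$, which exceeds $\lambda$ by Theorem 1.

On the other hand, every limiting empirical measure of $X$ lives on $\mathcal S$ and has mean unstable exponent $\lambda$. Ruelle's inequality for (3) bounds its entropy by $\lambda$. By Burguet's theorem, such points form a null set. ∎

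*Proof of Proposition 3.* If all exponents of $\nu$ normal to the synchronous subspace are negative, the stable manifolds of its typical points fill a set of positive measure [4,5,22]. In the frozen network, the largest exponent of mode $\mu$ is $\lambda-\operatorname{Re}\gamma_\mu<0$. In the adaptive network, the $y$ directions have exponent $-\epsilon$, so it suffices to show $\Lambda<0$.

Let $\epsilon<\operatorname{Re}\gamma-h_{\rm top}$. Since $\Pi(1)=h_{\rm top}$, the norm

$$\|\zeta\|_s=\int_0^\infty e^{(\epsilon-\operatorname{Re}\gamma)t}\,|\mathrm D\varphi_t(s)\zeta|\,dt$$

is $\nu$-integrable. It is also bounded below by $\eta|\zeta|$. Along (4), the quantity $Z=|\kappa|+\epsilon|\mu||\mathrm Dh(0)|\,\|\zeta\|_s$ satisfies

$$\dot Z\le-\epsilon\big(1-\sigma|\mu||\mathrm Dh(0)|\,\|g(s,s)\|_s\big)Z.$$

The ergodic theorem and (8) give $\Lambda<0$ for small $\epsilon$. ∎

## VI. Desynchronization in the nonlinear network

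We now prove Theorem 2(a), using the technique of standard curves [23]. Let $B$ be the closed set of points whose forward orbit stays within distance $\delta_*$ of $\mathcal S$. We show that $B$ is null for some $\delta_*$ independent of small $\epsilon$.

**Standard curves.** All modes lie in the strip, so (S1) applies on the whole $w$ space. Extend $P_0\oplus Q_0$ continuously to $U_1$, and put $\mathcal C=\{w\neq0:|w_Q|\le|w_P|\}$. By (S12), $\Psi$ acts on $w$ as $w'=\mathcal N(X)w$ with a smooth matrix $\mathcal N$. For large $t_0$, small $U_1$ and small $\epsilon$, (S1) implies:

- $\mathcal N$ preserves $\mathcal C$;
- $\|\mathcal N\|\,|w|\le Ce^{\beta t_0}|w'|$ for $w\in\mathcal C$;
- $|w'|\le|w|/2$ if $w'\notin\mathcal C$.

A point of $B$ that never enters $\mathcal C$ converges exponentially to $\mathcal S$. These points form a null set by Theorem 2(b).

Let $\partial$ denote differentiation by arclength. Along a u-curve with $w\in\mathcal C$ and its image,

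$$\frac{|\partial w'|}{|w'|}\le Ce^{(\beta-\lambda_-)t_0}\frac{|\partial w|}{|w|}+C_{t_0}.$$

We take $t_0$ so large that the first coefficient is at most $1/2$. For a fixed large $K_0$, the bound $|\partial w|\le K_0|w|$ is then preserved and is eventually attained.

Call a u-curve *standard* if it satisfies this bound, has $w\in\mathcal C$, and has length in $[l_0,2l_0]$. For small $l_0$ and $\delta_*$, the image of a standard curve meeting the $\delta_*$-neighborhood of $\mathcal S$ can be cut into standard curves. The constants $t_0,K_0,l_0$ do not depend on small $\epsilon$ or $\delta_*$.

**Lemma 3.** *There are $\delta_*,\epsilon_0>0$ such that $B$ contains no standard curve for $0<\epsilon<\epsilon_0$.*

*Proof.* Otherwise such curves exist along a sequence $\delta_*,\epsilon\to0$. For each parameter pair, let $\varrho$ be the supremum of $|w|$ over all standard curves in $B$. Choose one with $\max|w|\ge\varrho/2$. Its forward images are unions of standard curves in $B$, so $|w|\le\varrho$ on all of them.

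Divide $w$ by $\varrho$ and take a convergent subsequence. We obtain a curve in $\mathcal A$, transverse to $E^{cs}$, with a continuous nonvanishing section $w\in\mathcal C$. Its forward evolution under the systems (4) with $\epsilon=0$ is bounded.

Points with dense forward orbit are dense in this curve. If some mode had $\kappa\ne0$ at such a point, limits of time translates would give a bounded solution with that $\kappa$ over every orbit of $\mathcal A$. This contradicts Lemma 1(ii). Hence all $\kappa$ components vanish on the curve.

Since $w\in\mathcal C$, at each point some mode has a nonzero $E^u$ component. The curve meets the stable manifold of a periodic orbit whose exponent exceeds every $\operatorname{Re}\gamma_\mu$. At such a point this component is unbounded, a contradiction. ∎

Fix this $\delta_*$. Fix $\epsilon<\epsilon_0$ small enough that the growth rates in (S11) are positive for every mode, and suppose that $B$ has positive measure. By Fubini's theorem and iteration near a density point, some standard curve $W$ meets $B$ in positive length.

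Iterate and cut $W$, stopping a piece when it misses the $\delta_*$-neighborhood of $\mathcal S$. This defines refining partitions $\mathcal F_n$ of $W$. For $X\in W\cap B$, let $W_n(X)$ be the standard curve containing $\Psi^nX$.

**Almost every trapped point has $w\to0$.** If $X$ is a density point of $W\cap B$, bounded distortion shows that the fraction of $W_n(X)$ in $B$ tends to one. If $w(\Psi^nX)$ did not tend to zero, a subsequence of these curves would converge to a standard curve. That curve would lie in the closed set $B$, contrary to Lemma 3.

**Almost no trapped point has $w\to0$.** Suppose $w(\Psi^nX)\to0$. Then $w\to0$ uniformly on $W_n(X)$. The preimages of $W_n(X)$ lie in the earlier curves, so (S12) shows that $W_n(X)$ approaches $\mathcal S$ uniformly.

Consider the curves together with their normalized sections $w/\max|w|$. Each limit is a curve in $\mathcal S$ with a section satisfying the standard bounds. It also has an infinite past of such pairs under the linearized dynamics. Call any normalized pair with these properties a *limit arc*. Limit arcs form a compact set.

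By cone invariance, a limit arc is tangent to $E^u$ and its section lies in $P_\epsilon$. At time $-t$, the values of the section over two of its points have relative difference $O(e^{-\lambda_-t})$. Propagation to time zero multiplies this relative error by at most $Ce^{\beta t}$. The section is therefore invariant under the holonomies (S2).

Apart from an arbitrarily small fraction, a limit arc flows onto a union of arcs $I_x$, uniformly over limit arcs. On each $I_x$, every mode of the section is a constant vector in the frame of Sec. II. We follow the largest mode. By (S11), its logarithmic norm has conditional mean increment at least $1$ over blocks of a fixed number of returns. The increments are bounded.

Azuma's inequality now gives $|\mathcal M_tw|\ge e^{\eta t}|w|$ outside a fraction of the arc that tends to zero uniformly as $t\to\infty$. On the remainder, $|\mathcal M_tw|\ge e^{-Ct}|w|$.

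We can thus choose $n$ so that the average of $\log(|\mathcal M_{nt_0}w|/|w|)$ exceeds $2K_0l_0+2$ on every limit arc, for every density allowed by the distortion bound. Call a standard curve *good* if it and its normalized section are sufficiently close to a limit arc. By continuity, the next $n$ images of a good curve stay in the $\delta_*$-neighborhood, and the corresponding nonlinear average exceeds $2K_0l_0+1$.

Give $W$ normalized length as a probability measure. Let $Y_k$ be the minimum of $\log|w|$ on the curve at step $kn$. Put $Z_k=Y_{k+1}-Y_k$ if this curve is good, and $Z_k=0$ otherwise. The oscillation of $\log|w|$ on a standard curve is at most $2K_0l_0$. Hence $Z_k$ is bounded and $\mathcal F_{(k+1)n}$-measurable, and

$$\mathbb E[Z_k\mid\mathcal F_{kn}]\ge1\quad\text{on good curves}.$$

By the strong law for bounded martingale differences, $Y_k\to+\infty$ almost surely on the event that the curves are eventually always good. But $w\to0$ implies both this event and $Y_k\to-\infty$. So $w\to0$ has probability zero on $W\cap B$.

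The two conclusions contradict the positive length of $W\cap B$. Hence $B$ is null, and so is the set of points that ever enter $B$.

Finally, choose $U$ and $\delta$ small compared with $\delta_*$. Suppose a solution starts in $U$ and satisfies $\max_{i,j}|\mathbf x_i-\mathbf x_j|\le\delta$ at all later times. By (2), its weights remain close to (3), uniformly in $\epsilon$. Its component $s$ then solves a uniformly small perturbation of (3) and stays close to the attractor $\mathcal A$. The solution therefore lies in $B$. This proves Theorem 2(a). ∎
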